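# Sharp Worst-Case Limits for Data-Dependent Complexity Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a class of prediction rules with losses in $[0,1]$, let $U^+$ and $U^-$ be the expected largest amounts by which the true loss exceeds, and falls short of, the empirical loss on $n$ observations. The maximal discrepancy penalty of Bartlett, Boucheron, and Lugosi has expectation at most $2(U^++U^-)$. We show that letting the data choose the proportions of the split lowers this to $(\sqrt{U^+}+\sqrt{U^-})^2$, up to $O(\sqrt{\log n/n})$, and that in the worst case no method does better.

For any prescribed positive deviations for which this expression is at most one, we construct a finite class on which every distribution-free upper confidence bound for the loss of the empirical minimizer must pay this amount under some distribution. The same limit holds for oracle inequalities with a lower-order remainder, if one selects among minimizers computed from the full sample. For even $n$, we also show that the two-sided uniform deviation can be estimated in expectation within a factor of exactly $4$, and no better. Thus no statistic removes the factor lost in symmetrization. Versions of the lower bounds hold for binary classification.

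## 1 Introduction

Let $D_n=((X_1,Y_1),\dots,(X_n,Y_n))$, with $n\ge2$, consist of independent copies of a pair $(X,Y)$ whose distribution $P$ is unknown. Fix a loss function $\ell$ with values in $[0,1]$. A prediction rule $f$ has loss $L(f)=\mathbb E\ell(f(X),Y)$ and empirical loss $\widehat L_n(f)=\frac1n\sum_i\ell(f(X_i),Y_i)$. We write $\widehat f$ for a minimizer of $\widehat L_n$ in a class $\mathcal F$. Throughout, classes are countable and empirical minimizers are assumed to exist.

The capacity of $\mathcal F$ under $P$ is described by the *uniform deviations*

$$U_n^+=\mathbb E\sup_{f\in\mathcal F}\big(L(f)-\widehat L_n(f)\big),\qquad U_n^-=\mathbb E\sup_{f\in\mathcal F}\big(\widehat L_n(f)-L(f)\big),$$

and by their two-sided version $U_n=\mathbb E\sup_{f\in\mathcal F}|L(f)-\widehat L_n(f)|$. A statistician who knew $U_n^+$ could use it as a complexity penalty, since $\widehat L_n(\widehat f)+U_n^++O(n^{-1/2})$ is an upper confidence bound for $L(\widehat f)$. But $U_n^+$ depends on $P$.

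Bartlett, Boucheron, and Lugosi [3] proposed to replace it by the *maximal discrepancy*, the largest difference between the empirical losses on two halves of the sample. They also showed how to turn upper confidence bounds into oracle inequalities for model selection. The expected maximal discrepancy lies between $U_n^+$ and $2(U_n^++U_n^-)\le4U_n$. The constants come from Jensen's inequality and the triangle inequality, so one might expect a more elaborate statistic to do much better. Such a statistic could use the structure of $\mathcal F$, and it would only have to control the single rule $\widehat f$.

We determine how much can be gained. In the worst case over classes, the smallest possible penalty is, to leading order,

$$\Big(\sqrt{U_n^+}+\sqrt{U_n^-}\Big)^2, \tag{1}$$

whenever this quantity is at most one and is large compared with $\sqrt{\log n/n}$. If $U_n^-$ is negligible, (1) is half the bound for the maximal discrepancy. If $U_n^+=U_n^-$, the two coincide.

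Section 2 gives a penalty that attains (1). Section 3 contains the main construction, a pair of learning problems that produce the same data. In the first, the deviations are essentially at most $u$ and $v$. In the second, the empirical minimizer overfits by $(\sqrt u+\sqrt v)^2$. Section 4 draws the consequences. Sections 4.1 and 4.2 treat error estimates and model selection. Section 4.3 finds the exact factor within which $U_N$ can be estimated from $n$ observations, for every $N$. Section 4.4 shows that moving the centre of a confidence band does not help. Section 5 proves the identity behind the constructions. Table 1 collects the notation.

The lower bounds concern classes built for the purpose, which depend on $n$. For classification we prove two versions. One uses small classes and applies to penalties that are valid uniformly over the class. The other applies to bounds on $L(\widehat f)$ alone, for a particular way of breaking ties.

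| Symbol | Meaning |
|---|---|
| $\widehat L_A$ | empirical loss on the observations indexed by $A$ |
| $U_n^+,\ U_n^-,\ U_n$ | expected uniform deviations |
| $\Delta_{n,j}$ | average maximal discrepancy over splits into $j$ and $n-j$ points |
| $h_n(u,v)$ | finite-sample version of $(\sqrt u+\sqrt v)^2$, see (2) |
| $\Pi_0,\ \Pi_1$ | finitely supported priors on $P$ |
| $\sigma_x$ | law of a uniformly random rearrangement of the vector $x$ |
| $\nu^+,\ \nu^-,\ \lVert\nu\rVert$ | positive part, negative part, and total variation of a signed measure |

Table 1: Notation.

Penalties based on symmetrization [11] are due to Koltchinskii [14] and to [3]. For other resampling weights, see Fromont [8], Arlot [1], Arlot, Blanchard, and Roquain [2], and the recent confidence regions of Maillard and Saumard [16]. Unbalanced splits appear in [1, 2] as random hold-out weights. For localized complexities, see Bartlett, Bousquet, and Mendelson [4]. These works analyze particular statistics.

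The closest lower bounds are the following. Bartlett, Mendelson, and Philips [5] construct two classes that look alike on the sample although their empirical minimizers behave differently. This limits estimates that use only the function values on the sample. Gastpar, Nachum, Shafer, and Weinberger [9, 10] show that, in overparameterized settings, the loss of certain learning rules cannot be estimated to a small constant accuracy. Our bounds apply to every statistic, with the class known, and they match the upper bounds including the leading constant. We know of no earlier lower bound of this kind for uniform deviations.

## 2 Penalization by unbalanced discrepancy

For $1\le j\le n-1$, define

$$\Delta_{n,j}=\binom nj^{-1}\sum_{|A|=j}\ \sup_{f\in\mathcal F}\big(\widehat L_A(f)-\widehat L_{A^c}(f)\big),\qquad \Delta_n=\min_j\Delta_{n,j}.$$

The sum runs over subsets of $\{1,\dots,n\}$. In binary classification, each supremum is a weighted empirical risk minimization with the labels in $A$ flipped. For $u,v\ge0$, put

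$$h_n(u,v)=\min_{1\le j\le n-1}\Big(\frac{nu}{n-j}+\frac{nv}{j}\Big). \tag{2}$$

If $u+v>0$ and $x_*=\sqrt v/(\sqrt u+\sqrt v)$, then for $0<x<1$,

$$\frac u{1-x}+\frac vx=(\sqrt u+\sqrt v)^2\Big(1+\frac{(x-x_*)^2}{x(1-x)}\Big). \tag{3}$$

Some $x=j/n$ is within $1/n$ of $x_*$, and it has $x(1-x)\ge(n-1)/n^2$. Hence

$$(\sqrt u+\sqrt v)^2\le h_n(u,v)\le\frac n{n-1}(\sqrt u+\sqrt v)^2. \tag{4}$$

**Lemma 1** *Each of $U_t^+$, $U_t^-$, $U_t$ is nonincreasing in $t$, and becomes nondecreasing when multiplied by $t$. Moreover,*

$$U_n^+\le\mathbb E\Delta_{n,j}\le\frac n{n-j}U_n^++\frac njU_n^-.$$

**Proof.** The monotonicity statements are standard. The first holds because a mean of $t+1$ terms is the average of its leave-one-out means. The second is Jensen's inequality, applied to the last term of a centered sum.

Applying Jensen's inequality to the observations in $A$ gives $\mathbb E\Delta_{n,j}\ge U^+_{n-j}$. Adding and subtracting $L(f)$ gives $\mathbb E\Delta_{n,j}\le U_{n-j}^++U_j^-$. Now use monotonicity. ∎

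Given classes $\mathcal F_1,\mathcal F_2,\dots$ with empirical minimizers $\widehat f_k$, let $f_n$ be the $\widehat f_k$ that minimizes $\widehat L_n(\widehat f_k)+C_n(k)$, where

$$C_n(k)=\Delta_n(\mathcal F_k)+3\sqrt{\frac{\log(2nk^2)}{2n}}.$$

**Theorem 1** *For every class, every distribution, and every $\delta\in(0,1)$, we have $\mathbb E\Delta_n\le h_n(U_n^+,U_n^-)$ and*

$$\mathbb P\left[\sup_{f\in\mathcal F}\big(L(f)-\widehat L_n(f)\big)>\Delta_n+3\sqrt{\frac{\log(n/\delta)}{2n}}\right]\le\delta.$$

*Moreover,*

$$\mathbb EL(f_n)\le\inf_k\left[\inf_{f\in\mathcal F_k}L(f)+h_n\big(U_n^+(\mathcal F_k),U_n^-(\mathcal F_k)\big)+3\sqrt{\frac{\log(2nk^2)}{2n}}\right]+\frac2{\sqrt n}.$$

The gain over the balanced split can approach a factor of two. Let $X$ be uniform on $M$ points, let $Y=0$, and let $\mathcal F$ consist of the classifiers that vanish on at most $d\le n/2$ points. As $M\to\infty$, we have $U_n^+\to d/n$ and $U_n^-\to0$. On a sample of distinct points the balanced discrepancy is $2d/n$, while $\Delta_{n,1}=d/(n-1)$.

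**Proof.** The bound on $\mathbb E\Delta_n$ follows from Lemma 1. Changing one observation changes $\Delta_{n,j}$ by at most

$$\frac jn\cdot\frac1j+\frac{n-j}n\cdot\frac1{n-j}=\frac2n,$$

however unbalanced the split is. Thus $\sup_f(L(f)-\widehat L_n(f))-\Delta_{n,j}$ has nonpositive mean and differences bounded by $3/n$. By McDiarmid's inequality [17], it exceeds $t>0$ with probability at most $e^{-2nt^2/9}$. A union bound over $j$ proves the confidence bound.

Let $Z=\sup_k\big(L(\widehat f_k)-\widehat L_n(\widehat f_k)-C_n(k)\big)$. A union bound over $j$ and $k$ gives

$$\mathbb P[Z>t]\le\sum_k\frac{n-1}{2nk^2}\,e^{-2nt^2/9}\le e^{-2nt^2/9},$$

so $\mathbb EZ\le2/\sqrt n$. For every $k$ and $f\in\mathcal F_k$, we have $L(f_n)\le\widehat L_n(f)+C_n(k)+Z$. Take expectations. ∎

## 3 Indistinguishable learning problems

Probabilities "under a prior" refer to drawing $P$ from the prior and then drawing $D_n$ from $P$.

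**Definition 1** *Let $u,v\ge0$, $s>0$, and $\epsilon\in(0,1)$. Two priors $\Pi_0,\Pi_1$ form a* deceptive pair *for $\mathcal F$, with parameters $(u,v,s,\epsilon)$, if the following hold.*

*(A) The laws of $D_n$ under $\Pi_0$ and $\Pi_1$ differ by at most $\epsilon$ on every event.*

*(B) For each $P$ in the support of $\Pi_0$, there is a random variable $\xi\ge0$ with $\mathbb E\xi\le\epsilon s$ such that*

$$-v-\xi\le L(f)-\widehat L_n(f)\le u+\xi\quad\text{for all }f\in\mathcal F.$$

*(C) Under $\Pi_1$, with probability at least $1-\epsilon$, some $f\in\mathcal F$ has $\widehat L_n(f)=0$ and $L(f)\ge(1-\epsilon)s$.*

*The pair* deceives *an empirical minimizer $\widehat f$ if, in addition:*

*(D) Condition (C) holds with $f=\widehat f$, and $\Pi_0\{\min_{f\in\mathcal F}L(f)=0\}\ge1-\epsilon$.*

Condition (B) implies

$$U_n^+\le u+\epsilon s,\qquad U_n^-\le v+\epsilon s,\qquad U_n\le\max(u,v)+\epsilon s. \tag{5}$$

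### 3.1 Priors from random tables

Fix a finite index set $\mathcal I$, a random index $I\in\mathcal I$, a finite alphabet $\Sigma\subset[0,1]$, and an integer $J$. Take $\mathcal X=\Sigma^J$, $Y=0$, and $\ell(y',y)=|y'-y|$. The class $\mathcal F$ consists of the $J$ coordinate maps $f_1,\dots,f_J$.

A probability measure $\pi$ on $\Sigma^{\mathcal I}$ defines a prior. Draw independent *columns* $W_1,\dots,W_J$ from $\pi$, and let $P$ be the distribution under which

$$X=(W_1(I),\dots,W_J(I)).$$

The sample is generated by independent copies $I_1,\dots,I_n$ of $I$. The loss of $f_l$ is the mean of $W_l(I)$ over $I$, and its empirical loss is $\frac1n\sum_iW_l(I_i)$. Given the indices, the law of $D_n$ depends on $\pi$ only through its marginal on $\{I_1,\dots,I_n\}$. This remains true however large $J$ is.

We use this observation as follows. Let $\omega$ be a probability measure on columns that overfit, and let $\nu$ be a *signed* measure of total mass one on columns that do not. Put

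$$\pi_0=\frac{\nu^+}T,\qquad\pi_1=\frac{\omega+\nu^-}T,\qquad T=\|\nu^+\|=1+\|\nu^-\|. \tag{6}$$

These are probability measures, and $\pi_1-\pi_0=(\omega-\nu)/T$. So they have the same marginal on any set of indices on which $\omega$ and $\nu$ do. We write $\Pi_0,\Pi_1$ for the resulting priors.

The next lemma, proved in Section 5, supplies the signed measures.

**Lemma 2** *Let $1\le m<M$, $x\in\Sigma^m$, and $b\in\Sigma$. There is a permutation-invariant signed measure $\nu_{x,b}$ on $\Sigma^M$ with the following properties.*

1. *Its marginal on any $m$ coordinates is $\sigma_x$.*
2. *Every vector in its support is obtained by keeping some of the entries of $x$, padding with copies of $b$, and rearranging.*
3. *$\|\nu_{x,b}\|\le2^m\binom Mm$.*

The padding value $b$ may be chosen separately for each pattern $x$. This freedom is what gives the sharp constant.

### 3.2 Bounded losses

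**Theorem 2** *Let $u>0$, $v\ge0$, $0<s\le\min\{1,h_n(u,v)\}$, and $\epsilon\in(0,1)$. There is a finite class, with losses in $[0,1]$, that has a deceptive pair with parameters $(u,v,s,\epsilon)$. The pair deceives every empirical minimizer, and the two laws of $D_n$ are identical.*

By (4), one may take $s=(\sqrt u+\sqrt v)^2$ whenever this is at most one.

**Proof.** Let $I$ be uniform on $M\ge n^2/\epsilon$ indices. Then $I_1,\dots,I_n$ are distinct except with probability at most $\epsilon/2$.

Let $\omega$ be uniform on the vectors with $n$ entries equal to $0$ and $M-n$ entries equal to $s$. Its marginal on any $n$ coordinates is $\sum_{z=0}^np_z\sigma_{x^z}$. Here $x^z$ has $z$ zeros and $n-z$ entries equal to $s$, and the $p_z$ are hypergeometric probabilities. In particular, $p_n=1/\binom Mn>0$.

Set $b_0=s$ and $b_z=\min\{s,nu/z\}$ for $1\le z<n$, and let $\Sigma=\{0,b_0,\dots,b_{n-1}\}$. Taking $j=n-z$ in (2) gives $s\le nu/z+nv/(n-z)$ for $1\le z<n$. Therefore, for $0\le z<n$,

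$$b_z>0,\qquad zb_z\le nu,\qquad(n-z)(s-b_z)\le nv. \tag{7}$$

Let $\delta_{\mathbf0}$ be the unit mass at the zero vector, and define

$$\nu=p_n\delta_{\mathbf0}+\sum_{z=0}^{n-1}p_z\,\nu_{x^z,b_z}.$$

By Lemma 2, $\nu$ and $\omega$ have the same marginal on any $n$ coordinates. The priors given by (6) therefore induce the same law of $D_n$.

We next check (B). By (7), each vector $w$ in the support of $\nu$ differs from some constant $b\in[0,s]$ in at most $n$ entries, and satisfies

$$\sum_i(b-w(i))_+\le nu,\qquad\sum_i(w(i)-b)_+\le nv.$$

The corresponding rule has $|L(f)-b|\le sn/M$. When the indices are distinct, it also has $b-u\le\widehat L_n(f)\le b+v$. Thus (B) holds with

$$\xi=\frac{sn}M+s\,\mathbf 1\{\text{two indices coincide}\}.$$

It remains to check (C) and (D). Since each $b_z$ is positive, every nonzero vector in the support of $\nu$ has fewer than $n$ zeros. The zero vector has positive mass $p_n$. Consequently $\pi_0(\mathbf0)=p_n/T$, and every vector in the support of $\nu^-$ has fewer than $n$ zeros.

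Given $n$ distinct indices, a column drawn from $\pi_1$ therefore vanishes on all of them with probability $p_n/T$. Every such column lies in the support of $\omega$, so its loss is $s(1-n/M)\ge(1-\epsilon)s$.

Choose $J\ge(T/p_n)\log(2/\epsilon)$. Under $\Pi_1$, with probability at least $1-\epsilon$, the indices are distinct and some column vanishes on them. Every empirical minimizer then corresponds to such a column. Under $\Pi_0$, some column equals $\mathbf0$ with probability at least $1-\epsilon/2$. ∎

### 3.3 Classification

With the 0-1 loss we cannot pad with an intermediate value $b_z$. We imitate it by dividing the indices into groups, and padding some groups with ones and the others with zeros.

**Theorem 3** *For each $\epsilon\in(0,1)$ there is $K\ge\epsilon^{-2}$ with the following property. Let $u,v\ge0$, and suppose that $s=(\sqrt u+\sqrt v)^2$ satisfies $K/n\le s\le1$. Then, for the 0-1 loss and the parameters $(u,v,s,\epsilon)$:*

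*(a) Some class of at most $e^{Ksn}$ binary classifiers has a deceptive pair.*

*(b) Some finite class of binary classifiers has a deceptive pair that deceives a particular empirical minimizer $\widehat f$, which is a function of the data only.*

The class in (a) has VC dimension $O_\epsilon(sn)$. So the phenomenon also occurs when the dimension is far smaller than the sample size.

**Proof of (a).** Put

$$\kappa=sn,\qquad q=\lceil10/\epsilon\rceil,\qquad m=\lceil(1+1/q)\kappa/q\rceil,\qquad M=qm.$$

We take $K$ large enough that $\kappa\ge K$ implies $q^4/\kappa\le\epsilon/2$ and $3\sqrt{q/\kappa}\le\epsilon/2$.

There are $q$ groups of $M$ indices, and each of these indices has probability $s/(qM)$. One further index has probability $1-s$, and all columns are zero there. Let $n_t$ be the number of draws from group $t$, and let $G$ be the event that $n_t\le m$ for all $t$. By Chebyshev's inequality and a union bound, $\mathbb P[G^c]\le q^4/\kappa\le\epsilon/2$.

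Under $\omega$, each group independently receives $m$ zeros in uniformly random positions, and ones elsewhere. On a set of $m$ indices from each group, the marginal of $\omega$ is a mixture of products $\sigma_{x_1}\otimes\dots\otimes\sigma_{x_q}$, with $x_t\in\{0,1\}^m$.

Fix one such product, and let $\zeta$ be the fraction of zeros among its $qm$ entries. Set $\beta=\min\{1,u/(s\zeta)\}$, with $\beta=1$ if $\zeta=0$. By (3),

$$\zeta\beta\le u/s,\qquad(1-\zeta)(1-\beta)\le v/s.$$

Put $b_t=1$ for the $\lfloor\beta q\rfloor$ groups in which $x_t$ has the fewest zeros, and $b_t=0$ for the others. Then

$$\begin{aligned}\#\{\text{zeros in groups with }b_t=1\}&\le\zeta m\lfloor\beta q\rfloor\le(u/s)qm,\\ \#\{\text{ones in groups with }b_t=0\}&\le(1-\zeta)m(q-\lfloor\beta q\rfloor)\le(v/s)qm+m.\end{aligned} \tag{8}$$

Define $\nu$ by replacing each product in the mixture by $\nu_{x_1,b_1}\otimes\dots\otimes\nu_{x_q,b_q}$. Then $\|\nu\|\le4^{qM}$. On $G$, the measures $\nu$ and $\omega$ have the same marginal on the sampled indices. Hence the priors (6) satisfy (A).

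A column in the support of $\nu$ differs from $b_t$ in at most $m$ entries of group $t$, for some $b\in\{0,1\}^q$, and it obeys the final bounds in (8). Compare it with the column that equals $b_t$ throughout group $t$. Their true losses differ by at most $sm/M\le s/q$. The true and empirical losses of the comparison column differ by at most $V=\sum_t|n_t/n-s/q|$.

Let $Q$ count the draws from the groups that repeat an earlier index. The difference between the two empirical losses is controlled by (8) and $Q$, and we obtain

$$-\frac{(v/s)qm+m+Q}n-V-\frac sq\ \le\ L(f)-\widehat L_n(f)\ \le\ \frac{(u/s)qm+Q}n+V+\frac sq.$$

We have

$$\mathbb EV\le s\sqrt{q/\kappa},\qquad\mathbb EQ\le\frac{\kappa^2}{2qM}\le\frac\kappa{2q},\qquad qm\le\Big(1+\frac1q\Big)\kappa+q.$$

Thus (B) holds with $\mathbb E\xi\le s\big(5/q+3\sqrt{q/\kappa}\big)\le\epsilon s$.

Given indices in $G$, a column drawn from $\pi_1$ lies in the support of $\omega$ and vanishes on the sample with probability at least $T^{-1}\binom Mm^{-q}\ge8^{-qM}$. Its loss is then $s(1-1/q)$. So (C) holds with $J=\lceil8^{qM}\log(2/\epsilon)\rceil$. Since $qM\le3q\kappa$, we have $J\le e^{K\kappa}$ when $K$ is large enough.

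**Proof of (b).** Keep $q$, $m$, and $G$, but take $M\ge\max\{qm,n^2/\epsilon\}$. Replace the extra index by a group $0$ of $M$ equally likely indices, of total probability $1-s$.

Use the alphabet $\{0,1,\circ\}$, where $\circ$ is a *marked zero*, and let $X$ also record whether $I$ is in group $0$. The classifier $f_l$ outputs one exactly when the $l$th entry is $1$ and $I$ is not in group $0$. Let $\widehat f$ be the first $f_l$ whose entry is marked at all $n$ observations, if there is one, and the first empirical minimizer otherwise. In either case it minimizes the empirical loss.

Under $\omega$, exactly $n$ of the $(q+1)M$ entries are marked, uniformly at random, and the others are ones. Treat the marginal on $n$ coordinates as in Theorem 2, always padding with $1$. This shows that $\omega$ agrees on any $n$ coordinates with $p\delta_{\circ}+\nu'$. Here $p>0$, $\delta_\circ$ is the unit mass at the fully marked vector, and $\nu'$ is a permutation-invariant signed measure on $\{\circ,1\}$-vectors with fewer than $n$ marks.

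Consider the marginal of $\nu'$ on $n$ indices from group $0$ and $m$ indices from each other group. It is a signed combination of products $\sigma_{x_0}\otimes\dots\otimes\sigma_{x_q}$, each with fewer than $n$ marks in total. Replace these products as in (a), counting marks as zeros. Pad group $0$ with $1$, and group $t\ge1$ with the unmarked symbol $b_t$. The resulting measure $\nu''$ is still supported on vectors with fewer than $n$ marks. Apply (6) with $\nu=p\delta_\circ+\nu''$.

On $G$, the marginals of $\nu$ and $\omega$ on the sampled indices agree, which gives (A). The proof of (B) is unchanged, since it used only $M\ge qm$.

The indices are distinct with probability at least $1-\epsilon/2$. In that case a column drawn from $\pi_1$ is marked on the whole sample with probability $p/T$. Every such column lies in the support of $\omega$, and has loss at least $s(1-n/M)$. Finally, $\pi_0$ gives mass $p/T$ to the fully marked vector, which has loss zero. So $J\ge(T/p)\log(2/\epsilon)$ gives (C) and (D). ∎

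## 4 Applications

### 4.1 Error estimates

A *statistic* is any function of the data. It may depend on the class and on independent randomization.

**Corollary 1** *Suppose that $\mathcal F$ has a deceptive pair with parameters $(u,v,s,\epsilon)$, and that a statistic $C$ satisfies*

$$\mathbb P\Big[\sup_{f\in\mathcal F}\big(L(f)-\widehat L_n(f)\big)>C\Big]\le\delta$$

*for every distribution. Then some distribution satisfies (5) and*

$$\mathbb P[C\ge(1-\epsilon)s]\ge1-\delta-2\epsilon.$$

*If the pair deceives $\widehat f$, it suffices to assume that $\mathbb P[L(\widehat f)>\widehat L_n(\widehat f)+C]\le\delta$ for every distribution.*

With $s=(\sqrt u+\sqrt v)^2$, this matches Theorem 1. The second statement covers localized bounds and cross-validation estimates, whenever they are valid for $L(\widehat f)$ under all distributions.

It also covers the estimates $R$ of [3, Assumption 1] that are computed from $D_n$ alone. If $\mathbb P[L(\widehat f)>R+t]\le c_1e^{-c_2nt^2}$ for all $t>0$, apply the corollary to $C=R-\widehat L_n(\widehat f)+\sqrt{\log(c_1/\delta)/(c_2n)}$.

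**Proof.** By (C), or by (D) for the second statement, the event $\{C\ge(1-\epsilon)s\}$ has probability at least $1-\delta-\epsilon$ under $\Pi_1$. By (A), it has probability at least $1-\delta-2\epsilon$ under $\Pi_0$. The same then holds under some $P$ in the support of $\Pi_0$. ∎

### 4.2 Model selection

A lower bound for error estimates does not by itself rule out a better selection method. The next result applies to every method that chooses among the empirical minimizers, whether or not it uses a penalty.

**Corollary 2** *Let $\mathcal F$ and $\widehat f$ be as in Theorem 2 or Theorem 3(b), and let $r\ge0$. In the second case, append one bit to $X$. There is a rule $g$ for which the following holds.*

*Put $\mathcal F_1=\{g\}$ and $\mathcal F_2=\mathcal F\cup\{g\}$. Let $\widehat f_1=g$, and let $\widehat f_2=\widehat f$ unless $g$ has strictly smaller empirical loss, in which case $\widehat f_2=g$. Suppose that a data-dependent choice $f_n\in\{\widehat f_1,\widehat f_2\}$ satisfies $\mathbb EL(f_n)\le L(g)+r$ for every distribution. Then, for some distribution,*

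$$\min_{f\in\mathcal F_2}L(f)=0,\qquad U_n^+(\mathcal F_2)\le u+2\epsilon s,\qquad U_n^-(\mathcal F_2)\le v+2\epsilon s,$$

*and yet*

$$\mathbb EL(f_n)\ge(1-5\sqrt\epsilon)s-2\sqrt{rs}.$$

To interpret this, suppose that a selection method satisfies

$$\mathbb EL(f_n)\le\min_{k=1,2}\Big[\min_{f\in\mathcal F_k}L(f)+\varphi\big(U_n^+(\mathcal F_k),U_n^-(\mathcal F_k)\big)\Big]+r,$$

where $\varphi$ is nondecreasing and $\varphi(0,0)=0$. A single rule has $U_n^\pm=0$, so the corollary applies and gives

$$\varphi(u+2\epsilon s,v+2\epsilon s)\ge(1-5\sqrt\epsilon)s-2\sqrt{rs}-r.$$

Thus the complexity term of Theorem 1 is optimal to leading order whenever $r=o(s)$, already for two nested classes.

The restriction to minimizers computed from the full sample is necessary. If $m$ observations are held out, [3, Corollary 1] yields the complexity term $U_{n-m}^+$ with a remainder of order $m^{-1/2}$, for rules fitted to the other $n-m$ observations.

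**Proof.** Let $\gamma=\sqrt{s(r+2\epsilon s)}$. We prove the bound $\mathbb EL(f_n)\ge s-2\gamma-2\epsilon s$, which implies the stated one. If $\gamma\ge s$, it is trivial, with $g=0$. Assume that $\gamma<s$.

In the setting of Theorem 2, let $g$ be the constant $s-\gamma$. In that of Theorem 3(b), let $g$ output the appended bit. Under both priors, take this bit to be independent of everything else, with mean $s-\gamma$. In both settings $L(g)=s-\gamma$ and $\mathbb E|L(g)-\widehat L_n(g)|\le\epsilon s$, where in the second we use $sn\ge\epsilon^{-2}$. The bounds on $U_n^\pm(\mathcal F_2)$ then follow from (B), throughout the support of $\Pi_0$.

Let $\theta$ be the probability under $\Pi_1$ of choosing the second class. By (D),

$$s-\gamma+r\ge(1-\theta)(s-\gamma)+(\theta-\epsilon)(1-\epsilon)s\ge s-\gamma+\theta\gamma-2\epsilon s.$$

Hence $\theta\le\gamma/s$. By (A) and (D), under $\Pi_0$, the probability that the first class is chosen and $\min_{\mathcal F_2}L=0$ is at least $1-\theta-2\epsilon$. So some $P$ in the support of $\Pi_0$ has $\min_{\mathcal F_2}L=0$ and

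$$\mathbb EL(f_n)\ge(s-\gamma)(1-\theta-2\epsilon)\ge s-2\gamma-2\epsilon s.\qquad∎$$

### 4.3 Estimating the uniform deviation

For bounds in expectation, the results are exact at every sample size. In this section and the next, general losses in $[0,1]$ are allowed.

**Corollary 3** *Let $\alpha,\beta\ge0$. Suppose that every finite class admits a statistic $C$ such that*

$$U_n^+\le\mathbb EC\le\alpha U_n^++\beta U_n^-$$

*for every distribution. Then $\alpha,\beta>0$ and $1/\alpha+1/\beta\le1$.*

By Lemma 1, every $\Delta_{n,j}$ attains equality. The maximal discrepancy corresponds to $\alpha=\beta=2$. In particular, no statistic estimates $U_n^+$ alone within any finite factor.

**Proof.** Use Theorem 2 with $s=1$, $u=a^2$, and $v=(1-a)^2$, where $0<a\le1$. The mean of $C$ is the same under both priors. Under $\Pi_1$ it is at least $(1-\epsilon)^2-\epsilon$. Under $\Pi_0$ it is at most $\alpha(u+\epsilon)+\beta(v+\epsilon)$.

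Letting $\epsilon\to0$ gives $\alpha a^2+\beta(1-a)^2\ge1$ for all such $a$. Hence $\alpha,\beta\ge1$, and the choice $a=\beta/(\alpha+\beta)$ finishes the proof. ∎

We now turn to the two-sided deviation, and allow the target sample size $N$ to differ from $n$. Let $\rho(n,N)$ be the smallest $\rho$ such that every finite class admits a statistic $C$ of $D_n$ with

$$U_N\le\mathbb EC\le\rho\,U_N\quad\text{for every distribution.}$$

**Theorem 4** *For all $n\ge2$ and $N\ge1$,*

$$\rho(n,N)=\max\Big\{2,\ \frac N{\lfloor n/2\rfloor}+\frac N{\lceil n/2\rceil}\Big\}.$$

*In particular, $\rho(n,n)=4$ for every even $n$, and this value is attained by the two-sided maximal discrepancy.*

Equivalently, for even $n$, half of the two-sided maximal discrepancy has expectation between $U_n/2$ and $2U_n$, and no statistic has a smaller worst-case ratio. The multiplier $1/2$ is also the one that was found to work well in the experiments of [3]. The theorem further shows that no amount of extra data brings $\rho$ below $2$.

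**Proof.** For the upper bound, take disjoint blocks $A,B$ of at most $N$ observations each, and let $C=\sup_f|\widehat L_A(f)-\widehat L_B(f)|$. As in Lemma 1,

$$U_N\le\mathbb EC\le U_{|A|}+U_{|B|}\le\Big(\frac N{|A|}+\frac N{|B|}\Big)U_N.$$

Use two blocks of size $N$ if $N\le\lfloor n/2\rfloor$. Otherwise use blocks of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.

For the lower bound, let $I$ be uniform on $M>\max(n,N)$ indices. Let $\omega$ be uniform on the vectors with $N$ zeros and $M-N$ ones. Its marginal on $n$ coordinates is $\sum_{z=0}^np_z\sigma_{x^z}$, where $x^z$ has $z$ zeros and $n-z$ ones. For any padding values $b_z$, apply (6) with $\nu=\sum_zp_z\nu_{x^z,b_z}$. The two laws of $D_n$ coincide.

Under $\Pi_1$, as $J\to\infty$, with probability tending to one some column in the support of $\omega$ vanishes on a sample of size $N$. Choose $J$ so that the mean of $U_N$ under $\Pi_1$ is at least $1-2N/M$. Comparing the means of $C$ under the two priors gives

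$$1-\frac{2N}M\le\rho\max_{P\in\operatorname{supp}\Pi_0}U_N. \tag{9}$$

First take $b_z=1/2$ for all $z$. Every column in the support of $\nu$ has mean within $n/M$ of $1/2$. So $U_N\le1/2+n/M$ on the support of $\Pi_0$, and letting $M\to\infty$ in (9) gives $\rho\ge2$.

Next take $b_z=(n-z)/n$. For $w$ in the support of $\nu_{x^z,b_z}$, both $\sum_i(w(i)-b_z)_+$ and $\sum_i(b_z-w(i))_+$ are at most

$$\frac{z(n-z)}n\le\tau:=\frac{\lfloor n/2\rfloor\lceil n/2\rceil}n.$$

As in the proof of Theorem 2, $U_N\le\tau/N+n/M+N^2/(2M)$ on the support of $\Pi_0$. Letting $M\to\infty$ gives $\rho\ge N/\tau$, which is the second term of the maximum. ∎

### 4.4 Confidence bands with an arbitrary centre

For even $n$, Theorem 4 and McDiarmid's inequality give simultaneous confidence intervals for all the losses $L(f)$. They are centred at $\widehat L_n(f)$, and their expected half-width is at most $4U_n+3\sqrt{\log(1/\delta)/(2n)}$. The next result shows that the constant $4$ is needed wherever the intervals are centred.

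**Theorem 5** *For every $n\ge2$ and $\epsilon\in(0,1)$, there is a finite class with the following property. Suppose that intervals computed from $D_n$ simultaneously contain all the $L(f)$ with probability at least $1-\delta$, under every distribution. Then there is a distribution with $U_n\le1/8+\epsilon$ under which, with probability at least $1-2\delta-2\epsilon$, some interval has half-width at least $(1-\epsilon)/2$.*

**Proof.** Let $I$ be uniform on $M\ge n^2/\epsilon$ indices. Let $\omega_1$ and $\omega_2$ be uniform on the vectors with $n$ entries equal to $1/2$ and all other entries equal to $1$ and to $0$, respectively.

In the marginal of $\omega_e$ on $n$ coordinates, for $e=1,2$, the constant pattern $1/2$ has probability $p=1/\binom Mn$. To each other pattern $x$, with $z<n$ entries equal to $1/2$, apply Lemma 2 with $b$ equal to the mean of $x$. Then $b\ne1/2$, and

$$\sum_i(x_i-b)_+=\sum_i(b-x_i)_+=\frac{z(n-z)}{2n}\le\frac n8. \tag{10}$$

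Thus $\omega_e$ agrees on any $n$ coordinates with $p\delta_{1/2}+\nu_e$. Here $\delta_{1/2}$ is the unit mass at the constant vector $1/2$, and $\nu_e$ is supported on vectors with fewer than $n$ entries equal to $1/2$.

Put $\lambda=|\nu_1|+|\nu_2|$. The three measures

$$p\delta_{1/2}+\lambda,\qquad\omega_1-\nu_1+\lambda,\qquad\omega_2-\nu_2+\lambda$$

are nonnegative and have the same marginal on any $n$ coordinates. After normalization, they define priors $\Pi_0,\Pi_1,\Pi_2$ with a common law of $D_n$. By (10), $U_n\le1/8+\epsilon$ on the support of $\Pi_0$.

For large $J$, with probability at least $1-\epsilon$, the indices are distinct and some column equals $1/2$ on the whole sample. The first such column has loss $1-n/(2M)$ under $\Pi_1$, and loss $n/(2M)$ under $\Pi_2$. Its interval therefore contains each of these two numbers with probability at least $1-\delta-\epsilon$, under the corresponding prior.

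Both events are determined by the data, so they have the same probabilities under $\Pi_0$. Under some $P$ in the support of $\Pi_0$, they occur together with probability at least $1-2\delta-2\epsilon$. The interval then has length at least $1-n/M\ge1-\epsilon$. ∎

## 5 A signed urn identity

It remains to prove Lemma 2. It is a relative of the representation of finite exchangeable laws as signed mixtures of product laws; see Jaynes [12] and Kerns and Székely [13]. Here we mix urns, and we need control of their contents. Splitting a signed measure into two priors, as in (6), is familiar from moment-matching lower bounds [15] and from the study of bounded indistinguishability [6]. For a statistical treatment of moment matching, see also [7].

**Proof of Lemma 2.** For $A\subseteq\{1,\dots,m\}$, consider an urn containing the labelled items $x_i$, $i\in A$, together with $M-|A|$ copies of $b$. Let $\mu_A$ be the law on $\Sigma^M$ of a uniformly random ordering of its contents. Define

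$$\nu_{x,b}=\binom Mm\sum_{A\subseteq\{1,\dots,m\}}(-1)^{m-|A|}\,\frac{M-m}{M-|A|}\,\mu_A.$$

Permutation invariance and properties 2 and 3 are immediate.

Fix $m$ coordinates. Under $\mu_A$, the labelled items that land there are exactly those of $B\subseteq A$ with probability

$$\binom{M-|A|}{m-|B|}\Big/\binom Mm.$$

Given this event, the coordinates hold a uniformly random ordering of $(x_i)_{i\in B}$ and $m-|B|$ copies of $b$. This conditional law depends on $B$ but not on $A$.

Put $r=m-|B|$ and $d=M-m$, and sum over $A\supseteq B$ according to $i=m-|A|$. The coefficient of this conditional law in the marginal of $\nu_{x,b}$ is

$$\sum_{i=0}^r(-1)^i\binom ri\frac d{d+i}\binom{d+i}r.$$

For $r=0$, the sum equals one. For $r\ge1$, the expression $\binom{d+i}r/(d+i)$ is a polynomial in $i$ of degree $r-1$, so its $r$th finite difference vanishes. Only $B=\{1,\dots,m\}$ remains, and its conditional law is $\sigma_x$. ∎

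## References

[1] S. Arlot. Model selection by resampling penalization. *Electronic Journal of Statistics*, 3:557–624, 2009.

[2] S. Arlot, G. Blanchard, and E. Roquain. Some nonasymptotic results on resampling in high dimension, I: Confidence regions. *Annals of Statistics*, 38:51–82, 2010.

[3] P. L. Bartlett, S. Boucheron, and G. Lugosi. Model selection and error estimation. *Machine Learning*, 48:85–113, 2002.

[4] P. L. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33:1497–1537, 2005.

[5] P. L. Bartlett, S. Mendelson, and P. Philips. On the optimality of sample-based estimates of the expectation of the empirical minimizer. *ESAIM: Probability and Statistics*, 14:315–337, 2010.

[6] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *Advances in Cryptology (CRYPTO)*, 2016.

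[7] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39:1012–1041, 2011.

[8] M. Fromont. Model selection by bootstrap penalization for classification. *Machine Learning*, 66:165–207, 2007.

[9] M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger. Fantastic generalization measures are nowhere to be found. In *International Conference on Learning Representations*, 2024.

[10] M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger. Which algorithms have tight generalization bounds? arXiv:2410.01969, 2024.

[11] E. Giné and J. Zinn. Some limit theorems for empirical processes. *Annals of Probability*, 12:929–989, 1984.

[12] E. T. Jaynes. Some applications and extensions of the de Finetti representation theorem. In *Bayesian Inference and Decision Techniques*. North-Holland, 1986.

[13] G. J. Kerns and G. J. Székely. De Finetti's theorem for abstract finite exchangeable sequences. *Journal of Theoretical Probability*, 19:589–608, 2006.

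[14] V. Koltchinskii. Rademacher penalties and structural risk minimization. *IEEE Transactions on Information Theory*, 47:1902–1914, 2001.

[15] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

[16] G. Maillard and A. Saumard. Concentration of the bootstrap empirical process, with applications to statistical inference. arXiv:2603.29415, 2026.

[17] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics 1989*, pages 148–188. Cambridge University Press, 1989.
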